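\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\risk}{\operatorname{Risk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Optimal subspace denoising without clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy data near a union of subspaces are usually cleaned by clustering the points and then applying PCA to each cluster. This paper shows that the clustering can be skipped at almost no statistical cost. We observe $N$ arbitrary points of the unit ball of $\R^n$ in Gaussian noise of variance $\nu$ per coordinate, and compare with an oracle who is told the best partition of the points into $L$ groups and the best affine filter for each group. For any fixed $\eps,\delta>0$, a polynomial-time estimator has risk at most $1+\eps$ times the oracle risk plus $O(\nu^{1/2-\delta}\log^2(2L))$, provided $N\ge n\cdot\mathrm{poly}(L,1/\nu)$. Nothing else is assumed about the points. For unions of $d$-dimensional subspaces in arbitrary position, this gives the minimax risk $\nu d/(1+\nu d)$ with its exact constant when the noise is strong, and identifies the largest noise level at which denoising is possible. For mixtures of Gaussians with arbitrary covariances, it gives the Bayes risk up to the same error and a logarithmic factor, although learning such mixtures is believed to be intractable.
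\end{abstract}

\section{Introduction}

\subsection{Motivation}

A data set with no good low-rank approximation often becomes simple once it is split into groups, each lying near a subspace of small dimension. Motion trajectories, image patches and gene expression profiles are all modeled in this way. If the groups were known, one would remove the noise by applying PCA, or better a shrinkage version of it, to each group. Since they are not, one first tries to find them.

The robust subspace clustering procedure of Soltanolkotabi, Elhamifar and Cand\`es \cite{SEC}, which builds on sparse subspace clustering \cite{EV}, has this form. It computes a similarity graph, clusters the graph, and returns cleaned data points. Its theory concerns the graph. It requires points drawn uniformly from subspaces of small affinity, and noise whose norm is a small constant times that of the signal. Among the questions left open in \cite{SEC} are how much noise any method can tolerate, and what can be said when the points are not random.

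This paper answers these questions for the cleaned data, when polynomially many points are available. We show that a polynomial-time procedure denoises nearly as well as an oracle who knows the groups and their exact means and covariances. The result holds for every configuration of points. The subspaces may intersect, nest or nearly coincide, their dimensions and populations may differ, and the points need not lie on subspaces at all. Such generality is possible because the procedure never tries to recover the groups.

\subsection{Problem formulation and model}

We observe
\begin{equation}\label{model}
y_i=x_i+z_i,\qquad z_i\sim\mathcal N(0,\nu I)\ \text{independent},\qquad i=1,\dots,N.
\end{equation}
The $x_i\in\R^n$ are fixed unknown vectors with $\|x_i\|\le1$, and $\nu$ is known. In the notation of \cite{SEC}, $\nu=\sigma^2/n$. The quality of an estimate is measured by
\[
\risk(\hat X)=\frac1N\sum_{i=1}^N\E\|\hat x_i-x_i\|^2 .
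\]

\begin{definition}[Oracle risk]
$\mathcal R_L$ is the minimum of
\[
\frac1N\sum_{\ell=1}^L\sum_{i\in J_\ell}\E\|A_\ell y_i+b_\ell-x_i\|^2
\]
over all partitions $J_1,\dots,J_L$ of $\{1,\dots,N\}$ and all nonrandom matrices $A_\ell$ and vectors $b_\ell$.
\end{definition}

The minimizer depends on the clean points, so the oracle is not an estimator. If group $\ell$ has proportion $\pi_\ell$, mean $\mu_\ell$ and covariance $\Sigma_\ell$, its best filter is the Wiener filter $A_\ell=\Sigma_\ell(\Sigma_\ell+\nu I)^{-1}$, $b_\ell=(I-A_\ell)\mu_\ell$. Such piecewise affine rules are the denoisers associated with mixtures of probabilistic PCA \cite{TB,YSM}. If the points of group $\ell$ lie on a subspace of dimension $d_\ell$ with projector $P_\ell$, the filters $P_\ell/(1+\nu d_\ell)$ show that
\begin{equation}\label{oraclesub}
\mathcal R_L\le\sum_\ell\pi_\ell\frac{\nu d_\ell}{1+\nu d_\ell}.
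\end{equation}
In the \emph{semirandom model} of \cite{SEC}, each point is drawn uniformly from the unit sphere of its subspace. We use this model only for lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2s}$ is the $L^{2s}$ norm of a random variable. The letter $C$ denotes a numerical constant that may change from line to line. Running times count arithmetic operations, Gaussian draws and eigendecompositions.

\subsection{What makes denoising hard?}

\subsubsection{Noise level}
By \eqref{oraclesub}, the oracle is useful on $d$-dimensional subspaces up to $\nu\approx1/d$. At that level, the noise in $\ip{y_i}{y_j}$ has size $\sqrt n/d$, whereas two typical points of one subspace have inner product $1/\sqrt d$. When $n\gg d$, similarities between pairs are therefore mostly noise. A global PCA does not help either, since the union may span $\R^n$.

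\subsubsection{Hidden groups}
Without separation, the groups may be unidentifiable. Even identifiable groups may be out of reach, as learning a general mixture of Gaussians takes superpolynomial time in the statistical query model \cite{DKS} and under lattice assumptions \cite{BRST}. Moreover, the oracle picks its partition after seeing the clean points, so we must compete with all partitions at once.

\section{Denoising without clustering: Methods and concepts}

This section describes the procedure and the reasoning behind it. Precise statements follow in Section~\ref{sec:results}, and the tuning constants are fixed in Section~\ref{sec:proofs}.

\subsection{Views and probes}

A Gaussian observation can be split into independent noisier ones \cite{LDWR}. Draw $u_1,\dots,u_m$ independently from $\mathcal N(0,m\nu I)$ and let $\bar u$ be their average. The vectors $y+u_j-\bar u$ are then independent with law $\mathcal N(x,m\nu I)$. We call them \emph{views} of $x$. The split can also be uneven. For $\xi\sim\mathcal N(0,I)$, the two views
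\begin{equation}\label{split}
y'=y+\sqrt{\eps\nu}\,\xi,\qquad y''=y-\sqrt{\nu/\eps}\,\xi
\end{equation}
are independent, with noise variances $(1+\eps)\nu$ and $(1+1/\eps)\nu$.

A \emph{probe} is the outer product $\hat W$ of two independent views. It is an unbiased estimate of $xx^T$, and a very poor one in Frobenius norm. But for a fixed matrix $G$ with $\|G\|\le1$ and views of variance $\nu'$, the number $\ip G{\hat W}$ estimates $x^TGx$ with error of order $\sqrt{\nu'}+\nu'\|G\|_F$. For a projector of rank $d$, this is small as soon as $\nu'\ll1/\sqrt d$. Measuring the energy of a point in a subspace is thus much easier than denoising the point.

\subsection{The two-step scheme}

Let $\K$ be the set of symmetric positive semidefinite matrices of trace at most one. For $\Gamma\in\K$ and $\tau>0$, put
\[
A_\tau(\Gamma)=\Gamma(\Gamma+\tau I)^{-1},\qquad G_\tau(\Gamma)=2A_\tau(\Gamma)-A_\tau(\Gamma)^2 .
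\]
A symmetric filter $A$, applied to a view $y'$ of variance $\tau$, has risk
\begin{equation}\label{loss}
\E\|Ay'-x\|^2=\|x\|^2-\ip{2A-A^2}{xx^T}+\tau\|A\|_F^2 .
\end{equation}
This is affine in $xx^T$. We therefore spend a small part of each observation on a prediction $\Gamma_i$ of $x_ix_i^T$, and apply to the rest the filter that would be best if the prediction were correct.

\begin{algorithm}[Denoising]\label{alg:den}
The inputs are the data, $\nu$, an integer $s\ge1$ and $\eps\in(0,1]$.
\begin{enumerate}
\item Append to each $y_i$ an independent $\mathcal N(1,\nu)$ coordinate and divide by $\sqrt2$. This halves $\nu$ and turns affine filters into linear ones.
\item Split each point into $y_i'$ and $y_i''$ as in \eqref{split}, and set $\tau=(1+\eps)\nu$.
\item Apply Algorithm~\ref{alg:fit} to the $y_i''$ to obtain matrices $\Gamma_i$.
\item Compute $A_\tau(\Gamma_i)y_i'$, undo step 1, and project onto the unit ball.
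\end{enumerate}
\end{algorithm}

\subsection{Testing for groups that cannot be seen}

To compete with the oracle, $\ip G{\Gamma_i}$ must be close to $x_i^TGx_i$ on each of its groups, where $G$ comes from that group's filter. We know neither the group nor $G$. We shall make the error small in $L^{2s}$, over the whole data set, for every $G$. Restricting to $L$ groups then costs only a factor $L^{1/(2s)}$.

Let the prediction be a function $\Gamma(Y)$ of $2s-1$ probes $Y=(\hat W_1,\dots,\hat W_{2s-1})$ of a point chosen at random. Write $\Xi=xx^T-\Gamma(Y)$ for the residual. The ideal choice of $\Gamma$ is the conditional mean of $xx^T$. Its residual is uncorrelated with every function of $Y$, and in particular
\begin{equation}\label{identity}
\E\Big[\ip G\Xi\prod_{j=1}^{2s-1}\ip G{\hat W_j-\Gamma(Y)}\Big]=0\qquad\text{for every }G.
\end{equation}
Each factor in the product equals $\ip G\Xi$ up to the small noise of a probe. Hence \eqref{identity} alone forces $\|\ip G\Xi\|_{2s}$ down to that noise level. This is the main observation of the paper. We cannot compute the conditional mean, but we can enforce \eqref{identity}.

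The argument is pointwise, so it does not matter that $\Gamma$ depends on the very probes used to test it. We may correct $\Gamma$ as many times as we like without splitting the observations any further.

\subsection{Finding a violated test}

The left side of \eqref{identity} is a polynomial in $G$. All $G$ can thus be tested together by estimating a few tensors of order $2s$. A tensor that is far from zero provides a function of $Y$ correlated with $\Xi$, and adding this function to $\Gamma$ reduces $\E\|\Xi\|_F^2$. The tensors have $n^{4s}$ entries, which is too many, so we compress them one factor at a time. We call this step an \emph{audit}.

\begin{algorithm}[Predicting $x_ix_i^T$]\label{alg:fit}
The inputs are the data, their noise variance, $s$ and $\tau$.
\begin{enumerate}
\item Split each point into $8s+1$ views. Use one view per point for a global PCA with a very low threshold. Project the other views onto the retained subspace and pair them into $4s$ probes.
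\item Start from the function $\Gamma\equiv0$. Using newly drawn points, run the audits of Lemma~\ref{lem:audit}, and estimate $\E\ip{G_\tau(\Gamma)}\Xi$.
\item If this reveals a function $\Delta(Y)$ correlated with $\Xi$, replace $\Gamma$ by the Frobenius projection of $\Gamma+\beta\Delta$ onto $\K$, for a small step $\beta$, and test again.
\item Otherwise return $\Gamma_i=\Gamma(Y_i)$, where $Y_i$ consists of $2s-1$ probes of point $i$.
\end{enumerate}
\end{algorithm}

\section{Theoretical results}\label{sec:results}

We make one assumption beyond \eqref{model}.
\begin{itemize}
\item \emph{Sampling condition.} For a fixed numerical constant $C_0$,
\begin{equation}\label{sampling}
N\ge n\,\nu^{-C_0s}.
\end{equation}
\end{itemize}
Both algorithms run in time polynomial in $n$ and $N$. To interpret \eqref{sampling}, suppose $\nu<1$, fix $\delta\in(0,1/2)$ and take
\begin{equation}\label{choice}
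s=\max\Big\{1,\Big\lceil\frac{\log L}{2\delta\log(1/\nu)}\Big\rceil\Big\}.
\end{equation}
Then $L^{1/(2s)}\le\nu^{-\delta}$, and \eqref{sampling} holds once $N\ge n(L^{1/\delta}/\nu)^{C_0}$. This is linear in $n$ and polynomial in $L$ and $1/\nu$, even when $s$ is unbounded.

\subsection{Main results}

\begin{theorem}[Energy in every subspace]\label{thm:energy}
Assume \eqref{sampling} and let $\tau>0$. Algorithm~\ref{alg:fit} returns $\Gamma_1,\dots,\Gamma_N\in\K$ such that, for every nonrandom symmetric $G$ with $\|G\|\le1$,
\begin{equation}\label{energy}
\Big(\frac1N\sum_i\E\big|x_i^TGx_i-\ip G{\Gamma_i}\big|^{2s}\Big)^{1/(2s)}\le C\big(s\sqrt\nu+s^2\nu\|G\|_F\big).
\end{equation}
Moreover,
\begin{equation}\label{calib}
\Big|\frac1N\sum_i\E\ip{G_\tau(\Gamma_i)}{x_ix_i^T-\Gamma_i}\Big|\le C\nu .
\end{equation}
\end{theorem}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Assume \eqref{sampling} and let $\eps\in(0,1]$. For all points $x_1,\dots,x_N$ of the unit ball and every $L\ge1$, Algorithm~\ref{alg:den} obeys
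\begin{equation}\label{oracle}
\risk(\hat X)\le(1+\eps)\,\mathcal R_L+\frac{Cs^2}{\eps}\,L^{1/(2s)}\sqrt\nu .
\end{equation}
\end{theorem}

With the choice \eqref{choice}, the remainder is $Cs^2\eps^{-1}\nu^{1/2-\delta}$. It involves neither the ambient dimension nor the dimensions of the groups. The algorithm is not told these dimensions, and needs only an upper bound on $L$ to choose $s$. No minimum group size is required.

\subsection{The largest tolerable noise level}

The next proposition records two limits that hold regardless of computation. Both are of a classical kind \cite{Pinsker,IS}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Consider the semirandom model with known subspaces of dimension $d$.
\begin{enumerate}
\item[(a)] Even when the labels are known, every estimator has expected risk at least $\nu(d-1)/(1+\nu(d-1))$.
\item[(b)] Suppose there are two orthogonal subspaces and the labels $\ell(i)$ are independent and uniform. Then every statistic $\Gamma_i\in\K$ obeys $\E\ip{P_{\ell(i)}}{\Gamma_i}\le\frac12+\frac12(e^{1/(2\nu^2d)}-1)^{1/2}$.
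\end{enumerate}
\end{proposition}

In the two corollaries below, the points lie anywhere on a union of $L$ subspaces of dimension at most $d$. We fix $\gamma\in(0,1/2)$, let $d\to\infty$ with $\log L\le d^{o(1)}$, and assume $N\ge n(dL)^{C/\gamma}$.

\begin{corollary}[Exact minimax constant]\label{cor:minimax}
If $\nu\ge d^{-2+\gamma}$, a polynomial-time estimator obeys
\[
\risk(\hat X)\le(1+o(1))\frac{\nu d}{1+\nu d}=(1+o(1))\frac{\sigma^2d}{n+\sigma^2d},
\]
uniformly over the subspaces and the points. No estimator has a smaller constant, even if it is given the subspaces and the labels.
\end{corollary}

Since noise can always be added, it follows that the risk can be made to vanish uniformly if and only if $\sigma^2=o(n/d)$. This is the threshold for a single known subspace. Neither the affinities nor the demand for polynomial time lowers it.

Theorem~\ref{thm:energy} remains informative at much higher noise levels. There it gives a counterpart of the subspace detection property of \cite{SEC}: the matrix attached to a point puts almost all of its trace inside that point's own subspace.

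\begin{corollary}[Subspace detection]\label{cor:detect}
Suppose that $\|x_i\|=1$ for all $i$, and let $P_{\ell(i)}$ project onto a subspace of the union that contains $x_i$. If $\nu\le d^{-1/2-\gamma}$, a polynomial-time procedure returns $\Gamma_i\in\K$ with
\[
\frac1N\sum_i\E\ip{P_{\ell(i)}}{\Gamma_i}\to1 .
\]
\end{corollary}

By Proposition~\ref{prop:lower}(b), this is impossible when $\nu\sqrt d\to\infty$. The limit for detection is therefore $\sigma^2\approx n/\sqrt d$, up to an arbitrarily small power of $d$.

\subsection{Gaussian mixtures}

When the groups are Gaussian, the oracle is the Bayes rule with the labels revealed. It is then at least as good as every estimator, linear or not.

\begin{corollary}[Bayes risk]\label{cor:gmm}
Let the $x_i$ be i.i.d.\ from any mixture $\sum_{\ell\le L}\pi_\ell\,\mathcal N(\mu_\ell,\Sigma_\ell)$ with $\|\mu_\ell\|^2+\tr\Sigma_\ell\le1$, and let $\mathcal B=\E\|x-\E[x\mid y]\|^2$ be the Bayes risk. Let $\nu\le1/2$, $\eps\in(0,1]$ and $N\ge3$. If $N\ge n(\nu^{-1}\log N)^{Cs}$, a polynomial-time estimator obeys
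\[
\risk(\hat X)\le(1+\eps)\,\mathcal B+\frac{Cs^2}{\eps}\,L^{1/(2s)}\sqrt{\nu\log N}.
\]
\end{corollary}

There is no condition on separation, weights or condition numbers. This is consistent with the hardness results in \cite{DKS,BRST}. Those constructions hide structure along one direction, and knowing one coordinate exactly saves at most $\nu$ in risk.

\section{Comparisons with other works}

We compare methods by what they assume, by how accurate they are, and by what they cost.

The guarantees for noisy subspace clustering in \cite{SEC,WX,HB} need conditions on the affinities or incoherence of the subspaces and on the spread of the points. The later two papers allow $\sigma$ to grow with $n/d$, though not up to the level $\sigma^2\approx n/d$ when $n\gg d$. These methods are practical, aim at the labels, and work with a number of points per subspace proportional to $d$. Ours needs polynomially many points and returns no labels. In exchange, it has no geometric assumption and reaches the optimal risk.

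For missing entries, the number of points required in \cite{EBN} is exponential in $d$. Ongie et al.\ \cite{OPBWN} lift the data to tensors of order $t$ and study when the lifted subspace is identifiable. Their count of about $L^{1/t}d$ entries per point shows the usual cost of a low-degree lift, a factor that multiplies the dimension. In \eqref{oracle}, the corresponding factor affects only the remainder. Denoising by projection onto an estimated convex hull is studied for manifolds in \cite{FGLMN}.

Nonparametric empirical Bayes methods \cite{SG} compete with the posterior mean for any prior, but their bounds deteriorate exponentially with the dimension. Aggregation \cite{LB} competes with the best of $L$ projections at a price of order $\nu\log L$, but the projections must be given.

For Gaussian mixtures, the denoiser is equivalent to the score function. The score estimators in \cite{GKL} take quasi-polynomial time for spherical components, and those in \cite{CKS} take time exponential in a power of $L$ for general ones. They reach the much finer accuracy needed to learn the mixture in total variation. The polynomial-time results in \cite{LL,DK} concern mixtures of translates of one known distribution, and mixtures of linear regressions. We know of no earlier polynomial-time guarantee of the form \eqref{oracle}, even for Gaussian groups.

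Several ingredients of our proof are borrowed.
\begin{itemize}
\item Correcting a predictor until it passes a family of tests is the method of \cite{TTV,HKRR}. That such tests, together with a calibration condition like \eqref{calib}, imply near-optimal decisions is the principle behind omniprediction \cite{GKRSW,GHKRW}.
\item Using one noisy copy as the training target for another goes back at least to \cite{N2N}.
\item Paying $L^{1/(2s)}$ for hidden groups by means of high moments is familiar from \cite{HL,KSS}.
\item The audit combines the iterative projection of Liu and Li \cite{LL}, developed further in \cite{DK}, with the resampling device of Kushilevitz and Mansour \cite{KM}.
\end{itemize}
What is new is the family of tests \eqref{identity}, whose factors contain the predictor itself. It controls groups that are not functions of the observations, and it can be audited in polynomial time.

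\section{Discussion and open problems}

We have shown that, with polynomially many points, knowing the clusters is worth almost nothing for denoising. The procedure is meant to establish this fact. The exponent $C_0$ is large, and we make no claim of practicality. Several questions remain.
\begin{itemize}
\item The remainder in \eqref{oracle} is about $\sqrt\nu$, while aggregation suggests $\nu\log L$. This is why Corollary~\ref{cor:minimax} stops at $\nu=d^{-2+\gamma}$. Can the exact constant be reached in polynomial time at lower noise levels?
\item How many points does a tractable method need? For point clusters, low-degree lower bounds \cite{CV} indicate that computation has a price.
\item Splitting into views uses Gaussian noise of known variance. It would be useful to have the sharp inequality for other noise laws, and for missing entries.
\item The risk of a polynomial filter is affine in higher tensor powers of $x$. Can one compete in the same way with a nonlinear filter in each group?
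\end{itemize}

\section{Proofs}\label{sec:proofs}

Let $\iota$ be a uniform index in $\{1,\dots,N\}$, independent of everything else, so that averages over $i$ are expectations over $\iota$. We write $x=x_\iota$.

Sections~\ref{sec:reduce}--\ref{sec:moments} prove Theorem~\ref{thm:energy}. If $s\sqrt\nu>1/3$, the algorithm returns $\Gamma_i=0$, and both claims hold trivially. So assume $s\sqrt\nu\le1/3$. Then $\nu\le1/9$, and the views have variance
\[
\nu'=(8s+1)\nu\le9s\nu\le1 .
\]
The left side of \eqref{energy} is at most $2$, so we may also assume $\|G\|_F\le1/\nu$.

\subsection{Two reductions}\label{sec:reduce}

\emph{Reducing the dimension.} Let $M=\E xx^T$. Let $\hat M$ be the average of the outer products of the first views with themselves, minus $\nu'I$. The standard bounds on the norm of a Gaussian matrix and on a Gaussian sample covariance \cite[Chapters 4 and 7]{Ver} give $\E\|\hat M-M\|\le C\sqrt{n/N}$. Put $\theta=\nu^{s+2}$. By Markov's inequality and \eqref{sampling}, $\|\hat M-M\|\le\theta$ with probability at least $1-\nu^{2s}$. We condition on first views for which this holds.

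Let $P$ project onto the eigenvectors of $\hat M$ with eigenvalue above $2\theta$. Put $Q=I-P$ and $D=\operatorname{rank}P$. Since $\tr M\le1$, Weyl's inequality gives $D\le1/\theta$. Also $\|QMQ\|\le3\theta$. Now
\[
|x^TGx-x^TPGPx|=|\ip{GQx}{x}+\ip{GQx}{Px}|\le2\|GQx\|,
\]
and $\E\|GQx\|^{2s}\le\E\|GQx\|^2\le3\theta\|G\|_F^2\le3\nu^s$. Hence
\begin{equation}\label{pca}
\|x^TGx-x^TPGPx\|_{2s}\le4\sqrt\nu .
\end{equation}

From now on we work on the range of $P$. Let $\mathcal H$ be the Euclidean space of $D\times D$ matrices, $W=(Px)(Px)^T$, and $\Xi=W-\Gamma(Y)$. Each point has probes $\hat W_0,\dots,\hat W_{2s-1}$, and one spare probe for each of these. As before, $Y=(\hat W_1,\dots,\hat W_{2s-1})$. Given $\iota$, the probes are i.i.d.\ with mean $W$. A projected view has second moment $W+\nu'I\preceq2I$, so
\begin{equation}\label{probe}
\E[\ip H{\hat W_j}^2\mid\iota]\le4\|H\|_F^2\qquad\text{for all }H\in\mathcal H .
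\end{equation}

\emph{Independent training points.} The algorithm obtains training points by drawing indices uniformly with replacement. We shall see that it makes at most $N_0\le\nu^{-Cs}$ draws. Consider the ideal experiment in which every draw, and also the evaluation index $\iota$, comes with new probes. It can be coupled with the real experiment so that the two agree unless two of these indices coincide. That has probability at most $(N_0+1)^2/N\le\nu^{2s}$, if $C_0$ is large enough.

We therefore analyze the ideal experiment, where training points are i.i.d.\ copies of $\iota$ and its probes. In Sections~\ref{sec:audit}--\ref{sec:moments}, expectations are over one new copy, with all learned objects held fixed.

\subsection{The audit}\label{sec:audit}

For a function $\Gamma=\Gamma(Y)$ with values in $\K$ and a set $S\subset\{1,\dots,2s-1\}$, define
\[
\mathcal T_S=\E\Big[\Xi\otimes\Gamma^{\otimes(2s-1-|S|)}\otimes\bigotimes_{j\in S}\hat W_j\Big]\in\mathcal H^{\otimes2s}.
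\]

\begin{lemma}\label{lem:audit}
Let $\eta,\alpha\in(0,1)$. There is a procedure that, with probability at least $1-\alpha$, correctly does one of the following.
\begin{enumerate}
\item[(a)] It declares that $|\ip{\mathcal T_S}{H^{\otimes2s}}|\le16^s\eta\|H\|_F^{2s}$ for all $H\in\mathcal H$.
\item[(b)] It returns a function $\Delta(Y)\in\mathcal H$ with $\E\ip\Delta\Xi\ge\eta$ and $\E\|\Delta\|_F^2\le16^s$.
\end{enumerate}
The number of training points, the number of evaluations of $\Gamma$, and the remaining running time are polynomial in $2^s$, $D$, $1/\eta$ and $1/\alpha$. So is the time needed to compute $\Delta(Y)$ from $Y$ and $\Gamma(Y)$.
\end{lemma}

\begin{proof}
\emph{Step 1: conditional means.} Let $V_1=\hat W_0-\Gamma$. Let the next $2s-1-|S|$ factors $V_k$ equal $\Gamma$, and let the last $|S|$ factors be the probes $\hat W_j$, $j\in S$, in order. Put $X_k=V_1\otimes\dots\otimes V_k$. Given $\iota$, the probe $\hat W_0$ is independent of $Y$ and has mean $W$. Hence $\mathcal T_S=\E X_{2s}$.

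Let $S_k\subset S$ index the probes that appear among $V_2,\dots,V_k$. Let $\mathcal F_k$ be generated by $\iota$ and the probes $\hat W_j$ with $1\le j\le2s-1$ and $j\notin S_k$. The later factors $V_{k+1},\dots,V_{2s}$ are $\mathcal F_k$-measurable, because if one of them is $\Gamma$, then $S_k$ is empty.

We claim that every $\mathcal F_k$-measurable tensor $\Theta\in\mathcal H^{\otimes k}$ obeys
\begin{equation}\label{bessel}
\E[\ip\Theta{X_k}^2\mid\mathcal F_k]\le\kappa\|\Theta\|^2,\qquad\kappa=36^s .
\end{equation}
To see this, split $X_k$ into two terms according to $V_1=\hat W_0-\Gamma$. Since $\|\Gamma\|_F\le1$, the inner product of $\Theta$ with either term is at most, in absolute value, the norm of the tensor obtained by contracting $\Theta$ with the probe factors of that term only. These probes are independent given $\mathcal F_k$. By \eqref{probe}, the two norms have conditional second moments at most $4^{|S_k|+1}\|\Theta\|^2$ and $4^{|S_k|}\|\Theta\|^2$. The claim follows from $9\cdot4^{2s-1}\le\kappa$.

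Put $T_k=\E[X_k\mid\mathcal F_k]$. Taking $\Theta=T_k$ in \eqref{bessel} gives $\|T_k\|^2\le\kappa$.

\emph{Step 2: nested subspaces.} We construct $\mathcal U_0=\R$ and subspaces $\mathcal U_k\subset\mathcal U_{k-1}\otimes\mathcal H$, with orthogonal projectors $\Pi_k$. Given $\mathcal U_{k-1}$, let
\[
a=(\Pi_{k-1}\otimes I)X_k,\qquad\bar a=\E[a\mid\mathcal F_k]=(\Pi_{k-1}\otimes I)T_k,\qquad K_k=\E\,\bar a\bar a^T .
\]
The matrix $K_k$ is positive semidefinite with trace at most $\kappa$.

To estimate it, compute a second vector $a'$ in the same way as $a$, after replacing $\hat W_0$ and the probes indexed by $S_k$ with their spares and re-evaluating $\Gamma$. Given $\mathcal F_k$, the vectors $a$ and $a'$ are i.i.d. Hence $\E\,aa'^T=K_k$. Applying \eqref{bessel} to an orthonormal basis of $\mathcal U_{k-1}\otimes\mathcal H$ gives
\[
\E\|aa'^T\|_F^2\le(\kappa D^2\dim\mathcal U_{k-1})^2 .
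\]
By Chebyshev's inequality, the symmetrized average $\hat K_k$ over polynomially many new points obeys $\|\hat K_k-K_k\|\le\eta^2$, except with probability $\alpha/(2s+1)$.

Let $\mathcal U_k$ be spanned by the eigenvectors of $\hat K_k$ with eigenvalue above $2\eta^2$, and put $\Lambda_k=\Pi_{k-1}\otimes I-\Pi_k$. Then
\begin{equation}\label{discard}
\dim\mathcal U_k\le\kappa/\eta^2,\qquad\|\Lambda_kK_k\Lambda_k\|\le3\eta^2 .
\end{equation}
We store an orthonormal basis of $\mathcal U_k$ in the coordinates of $\mathcal U_{k-1}\otimes\mathcal H$. The coordinates of $\Pi_kX_k$ are then computed from those of $\Pi_{k-1}X_{k-1}$ and from $V_k$ by one matrix multiplication. No vector of length more than $\kappa D^2/\eta^2$ is ever formed.

\emph{Step 3: the discarded part is small.} By telescoping, $I-\Pi_{2s}=\sum_{k=1}^{2s}\Lambda_k\otimes I$. Let $\|H\|_F=1$. Since the later factors are $\mathcal F_k$-measurable,
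\[
\ip{(\Lambda_k\otimes I)\mathcal T_S}{H^{\otimes2s}}=\E\Big[\ip{\Lambda_kH^{\otimes k}}{T_k}\prod_{r>k}\ip H{V_r}\Big].
\]
By \eqref{discard}, the first factor has second moment at most $3\eta^2$. In the product, each factor $\ip H\Gamma$ is at most one in absolute value, and the probes are independent given $\iota$. By \eqref{probe}, the product has second moment at most $4^{2s-1}$. The Cauchy--Schwarz inequality and summation over $k$ give
\begin{equation}\label{tail}
|\ip{(I-\Pi_{2s})\mathcal T_S}{H^{\otimes2s}}|\le\sqrt3\,s\,4^s\eta .
\end{equation}

\emph{Step 4: the decision.} Average $\Pi_{2s}X_{2s}$ over polynomially many new points. By \eqref{bessel}, \eqref{discard} and Chebyshev's inequality, the result $\hat{\mathcal T}\in\mathcal U_{2s}$ is within $\eta$ of $\Pi_{2s}\mathcal T_S$, except with probability $\alpha/(2s+1)$.

If $\|\hat{\mathcal T}\|\le2\eta$, then (a) holds by \eqref{tail}, because $\sqrt3\,s4^s+3\le16^s$.

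Otherwise put $\Theta=\hat{\mathcal T}/\|\hat{\mathcal T}\|$, and let $\Delta\in\mathcal H$ be the contraction of $\Theta$ with $V_2,\dots,V_{2s}$. This is a function of $Y$ alone, and it can be computed from the stored bases. We have
\[
\E\ip\Delta\Xi=\ip\Theta{\mathcal T_S}=\ip\Theta{\Pi_{2s}\mathcal T_S}\ge\eta .
\]
As in Step 1, $\|\Delta\|_F$ is at most the norm of $\Theta$ contracted with the probes indexed by $S$ only. Hence $\E\|\Delta\|_F^2\le4^{|S|}\le16^s$, which proves (b).
\end{proof}

\subsection{The corrections terminate}

Set
\[
\eta=\nu^{3s}/64^s,\qquad B=\max\{16^s,D\},\qquad\beta=\eta/B .
\]
In each round, the algorithm audits all $2^{2s-1}$ sets $S$. It also estimates $\E\ip{G_\tau(\Gamma)}\Xi$ to within $\eta$ by averaging $\ip{G_\tau(\Gamma)}{\hat W_0-\Gamma}$. This variable has second moment at most $9D$, since $0\preceq G_\tau(\Gamma)\preceq I$. If the estimate exceeds $2\eta$ in absolute value, we take $\Delta=\pm G_\tau(\Gamma)$ with the matching sign.

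Suppose that all these estimates and audits are correct. Every function $\Delta$ that is found then obeys $\E\ip\Delta\Xi\ge\eta$ and $\E\|\Delta\|_F^2\le B$. The set $\K$ is convex and contains $W$, so the new residual obeys
\[
\E\|\Xi_{\rm new}\|_F^2\le\E\|\Xi-\beta\Delta\|_F^2\le\E\|\Xi\|_F^2-\eta^2/B .
\]
Initially $\E\|\Xi\|_F^2\le1$. There are therefore at most $B/\eta^2$ corrections.

Choose the failure probabilities of the individual steps so that they sum to at most $\nu^{2s}$. The algorithm returns zero if $D$, some $\dim\mathcal U_k$, or the number of corrections exceeds its stated bound. Since $\nu\le1/9$, all parameters, and hence the number $N_0$ of training points, are at most $\nu^{-Cs}$. The current $\Gamma(Y)$ is evaluated by replaying the corrections in order, each of which uses only $Y$ and the preceding value. The running time is thus polynomial.

On termination,
\begin{equation}\label{stopcal}
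|\E\ip{G_\tau(\Gamma)}\Xi|\le3\eta\le\nu .
\end{equation}
Moreover, let $H\in\mathcal H$ with $\|H\|_F\le1/\nu$. Expanding the product below gives $2^{2s-1}$ terms $\pm\ip{\mathcal T_S}{H^{\otimes2s}}$. By Lemma~\ref{lem:audit}(a),
\begin{equation}\label{stop}
\Big|\E\Big[\ip H\Xi\prod_{j=1}^{2s-1}\ip H{\hat W_j-\Gamma}\Big]\Big|\le64^s\eta\,\nu^{-2s}=\nu^s .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:energy}}\label{sec:moments}

Take $H=PGP$. Put $U=\ip H\Xi$ and $\zeta_j=\ip H{\hat W_j-W}$, so that $\ip H{\hat W_j-\Gamma}=U+\zeta_j$.

In terms of the noise vectors $z,z'\sim\mathcal N(0,\nu'I)$ of its two views, $\zeta_j=x^TH(z+z')+z^THz'$. A standard normal variable has $L^{2s}$ norm at most $\sqrt{2s}$. This bounds the first term by $2\sqrt{s\nu'}$ in $L^{2s}$. Conditioning on $z'$ bounds the second by $\sqrt{2s\nu'}$ times the $L^{2s}$ norm of $\|Hz'\|$. That norm is at most $\sqrt{2s\nu'}\|H\|_F$, by Minkowski's inequality in an eigenbasis of $H$. Thus
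\[
\|\zeta_j\|_{2s}\le\lambda:=6s\sqrt\nu+18s^2\nu\|G\|_F .
\]

Let $\zeta=\max_j|\zeta_j|$. We claim that, pointwise,
\begin{equation}\label{pointwise}
(U/2)^{2s}\le U\prod_{j=1}^{2s-1}(U+\zeta_j)+2(3\zeta)^{2s}.
\end{equation}
If $|U|\ge2\zeta$, each $U+\zeta_j$ has the sign of $U$ and modulus at least $|U|/2$. The first term on the right is then at least $(U/2)^{2s}$. If $|U|<2\zeta$, that term is at least $-(3\zeta)^{2s}$, while the left side is at most $\zeta^{2s}$. This proves \eqref{pointwise}.

Take expectations, and use \eqref{stop} and $\E\zeta^{2s}\le2s\lambda^{2s}$. Since $(4s)^{1/(2s)}\le2$,
\[
\|U\|_{2s}\le2\big(\nu^s+4s(3\lambda)^{2s}\big)^{1/(2s)}\le2\sqrt\nu+12\lambda .
\]
The matrix $\Gamma$ is supported on the range of $P$. Hence this bound and \eqref{pca} give \eqref{energy} in the ideal experiment, on the event that training succeeds. The matrix $G_\tau(\Gamma)$ is supported there too, so \eqref{stopcal} gives \eqref{calib} on the same event.

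Finally, the PCA step, the training or the coupling fails with total probability at most $3\nu^{2s}$. The quantities $|x^TGx-\ip G\Gamma|$ and $|\ip{G_\tau(\Gamma)}{xx^T-\Gamma}|$ never exceed $2$. These failures therefore add at most $C\nu$ to either bound. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

For random variables $U_1,\dots,U_L$ and any random label $\ell$, we have $|U_\ell|^{2s}\le\sum_k|U_k|^{2s}$. Therefore
\begin{equation}\label{groups}
\E|U_\ell|\le L^{1/(2s)}\max_k\|U_k\|_{2s}.
\end{equation}
The output lies in the unit ball, so the theorem is trivial for $\nu>1/2$. Assume $\nu\le1/2$.

\emph{Linear filters.} We first omit step 1 of Algorithm~\ref{alg:den} and compare with $\mathcal R_L^{\rm lin}$, the oracle risk with all $b_\ell=0$. Fix an optimal partition, and let $\ell$ be the label of $\iota$. Let $M_k\in\K$ be the average of $x_ix_i^T$ over group $k$. Then
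\[
\mathcal R_L^{\rm lin}=\sum_k\pi_k\tr\big[\nu M_k(M_k+\nu I)^{-1}\big].
\]
Put $A_k=A_\tau(M_k)$ and $G_k=G_\tau(M_k)$, where $\tau=(1+\eps)\nu$. At noise variance $\tau$, these filters have risk
\begin{equation}\label{oracletau}
\E\big[\|x\|^2-\ip{G_\ell}{xx^T}+\tau\|A_\ell\|_F^2\big]=\sum_k\pi_k\tr\big[\tau M_k(M_k+\tau I)^{-1}\big]\le(1+\eps)\mathcal R_L^{\rm lin}.
\end{equation}
Also $\|G_k\|\le1$. Since $(t+\tau)^2\ge4t\tau$,
\[
\|G_k\|_F^2\le4\|A_k\|_F^2\le\tr(M_k)/\tau\le1/\nu .
\]

The views $y_i''$ have variance $\nu''=(1+1/\eps)\nu\in[\nu,2\nu/\eps]$, so Theorem~\ref{thm:energy} applies to them. Write $\Gamma=\Gamma_\iota$ and $A=A_\tau(\Gamma)$. The noise in $y'_\iota$ is independent of $(\iota,\Gamma)$. By \eqref{loss} and then \eqref{calib},
\begin{align*}
\E\|Ay'_\iota-x\|^2&=\E\big[\|x\|^2-\ip{G_\tau(\Gamma)}{xx^T}+\tau\|A\|_F^2\big]\\
&\le\E\big[\|x\|^2-\ip{G_\tau(\Gamma)}\Gamma+\tau\|A\|_F^2\big]+C\nu''\\
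&\le\E\big[\|x\|^2-\ip{G_\ell}\Gamma+\tau\|A_\ell\|_F^2\big]+C\nu''.
\end{align*}
The last step holds because $A_\tau(\Gamma)$ minimizes $-\ip{2F-F^2}\Gamma+\tau\|F\|_F^2$ over symmetric $F$.

By \eqref{oracletau}, the last line is at most $(1+\eps)\mathcal R_L^{\rm lin}+\E\ip{G_\ell}{xx^T-\Gamma}+C\nu''$. By \eqref{groups} and \eqref{energy},
\[
\E\ip{G_\ell}{xx^T-\Gamma}\le CL^{1/(2s)}\Big(s\sqrt{\nu''}+\frac{s^2\nu''}{\sqrt\nu}\Big)\le\frac{Cs^2}{\eps}L^{1/(2s)}\sqrt\nu .
\]
This proves \eqref{oracle} with $\mathcal R_L^{\rm lin}$ in place of $\mathcal R_L$.

\emph{Affine filters.} After step 1, the data follow \eqref{model} with clean points $(1,x_i)/\sqrt2$ and variance $\nu/2$. The sampling condition persists after enlarging $C_0$. Let $(A_k,b_k)$ be the optimal affine filters, for which $\|b_k\|\le1$. On the new data, the linear filters
\[
\begin{pmatrix}1&0\\b_k&A_k\end{pmatrix}
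\]
have risk at most $\mathcal R_L/2+\nu$. Undoing step 1 at most doubles the squared error, and projecting onto the unit ball does not increase it. The theorem now follows from the linear case. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Given the subspaces and labels, the points are independent, and the noise orthogonal to a point's subspace is irrelevant. So let $x$ be uniform on the unit sphere of $\R^d$, with $d\ge2$, and let $y=x+z$. Let $\hat x=\E[x\mid y]$ have risk $r$. Then $\E\|\hat x\|^2=\E\ip{\hat x}x=1-r$.

Write $P^\perp=I-xx^T$. For fixed $a$, the vector field $x\mapsto P^\perp a$ has divergence $-(d-1)\ip ax$ on the sphere. The spherical gradient of the log-likelihood is $P^\perp z/\nu$. Integrating by parts in $x$ with $a=\hat x(y)$, and then integrating over $y$, gives
\[
\E\ip{P^\perp\hat x}{P^\perp z}=\nu(d-1)(1-r).
\]
Now $\E\|P^\perp z\|^2=\nu(d-1)$, and $\E\|P^\perp\hat x\|^2\le(1-r)-(1-r)^2=r(1-r)$. The Cauchy--Schwarz inequality yields $\nu(d-1)(1-r)\le r$, which is the claim.

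(b) The other observations are independent of $(\ell(i),y_i)$. Given the label, the $\chi^2$ divergence of the law of $y_i$ from $\mathcal N(0,\nu I)$ is
\[
\E e^{\ip x{x'}/\nu}-1\le e^{1/(2\nu^2d)}-1,
\]
where $x$ and $x'$ are independent and uniform on the unit sphere of $\R^d$. The total variation distance is at most half the square root of this quantity. If $y_i$ is replaced by pure noise, the expectation in question is at most $1/2$, because $\ip{P_1+P_2}{\Gamma_i}\le1$. As $\ip{P_{\ell(i)}}{\Gamma_i}\in[0,1]$, the claim follows. \qed

\subsection{Proofs of the corollaries}

\emph{Corollary~\ref{cor:minimax}.} If $\nu>d^{-\gamma}$, then $\nu d\to\infty$ and the estimate zero suffices. Otherwise use \eqref{choice} with $\delta=\gamma/8$, and take $\eps=d^{-\gamma/8}$. Then $s\le d^{o(1)}$ and \eqref{sampling} holds. Moreover,
\[
\frac{\nu^{1/2-\delta}}\eps\le d^{-\gamma/4},\qquad\frac{\nu^{1/2-\delta}}{\eps\,\nu d}\le d^{\gamma/8+(2-\gamma)(1/2+\delta)-1}\le d^{-\gamma/8}.
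\]
The remainder in \eqref{oracle} is thus $o(\min\{1,\nu d\})$, and \eqref{oraclesub} gives the upper bound. The lower bound is Proposition~\ref{prop:lower}(a). \qed

\medskip
\emph{Corollary~\ref{cor:detect}.} Add noise so that $\nu=d^{-1/2-\gamma}$, and use \eqref{choice} with $\delta=\gamma/4$. Then \eqref{sampling} holds and $L^{1/(2s)}\le d^{\gamma/4}$. Apply \eqref{energy} to each projector $P_k$, for which $\|P_k\|_F\le\sqrt d$. Since $x^TP_\ell x=1$, inequality \eqref{groups} gives
\[
1-\E\ip{P_\ell}{\Gamma_\iota}\le Cd^{\gamma/4}\big(sd^{-1/4}+s^2d^{-\gamma}\big),
\]
and the right side tends to zero. \qed

\medskip
\emph{Corollary~\ref{cor:gmm}.} Let $R=C\sqrt{\log N}$. Since $N\ge1/\nu$, Gaussian concentration shows that $\max_i\|x_i\|\le R$, except with probability $\nu^2/N^2$. Apply Algorithm~\ref{alg:den} to the points $y_i/R$, whose noise variance is $\nu/R^2$, and multiply the output by $R$.

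On the event $\max_i\|x_i\|\le R$, apply Theorem~\ref{thm:oracle} conditionally on the clean points and their labels. It bounds the risk by $(1+\eps)\mathcal R_L+Cs^2\eps^{-1}L^{1/(2s)}R\sqrt\nu$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $CR^2\nu/N\le C\nu$.

Finally, bound $\mathcal R_L$ using the true labels and the Wiener filters of the components. This gives
\[
\E\mathcal R_L\le\E\big\|x-\E[x\mid y,\ell]\big\|^2\le\mathcal B,
\]
which completes the proof. \qed

\end{document}
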